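# Shift-type splittings are the only uniformly convergent rational inner solvers for the fixed point iteration on monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
The shift-splitting fixed point iteration (FPI-SS) method replaces the linear solve of the fixed point iteration (FPI) method by one shift-splitting sweep. We ask what else can take the place of this sweep on monotone linear complementarity problems whose matrix satisfies $\|M\|\le L$, where $L\ge1$. Consider inner iterations that converge on this class and whose iteration matrix is a fixed rational function of $M$. We prove that one relaxation parameter $\omega$ serves all solvable problems if and only if the splitting matrix has the form $\theta(M+I)+cI$. In particular, one sweep converges under an explicit condition on $\omega$. For every $\ell\ge2$ and every choice of parameters, $\ell$ sweeps fail from almost every initial point on some positive definite problem of order four. For $\omega\le1/2$, the strong monotonicity modulus needed to restore convergence is of the exact order $\omega^2\delta_L^{2\ell}$, where $\delta_L$ is the worst-case contraction factor of a sweep.

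**Keywords** Generalized absolute value equation · Linear complementarity problem · Shift-splitting · Inexact fixed point iteration · Convergence analysis

**Mathematics Subject Classification** 65F10 · 65H10 · 90C33

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the generalized absolute value equation (GAVE) asks for a vector $x$ with

$$Ax-B|x|=q. \tag{1}$$

Its best known source is the linear complementarity problem (LCP) [1]

$$z\ge0,\qquad w=Mz+q\ge0,\qquad z^{\mathrm T}w=0. \tag{2}$$

The substitution $z=|x|-x$, $w=|x|+x$ turns (2) into (1) with

$$A=M+I,\qquad B=M-I; \tag{3}$$

see [2]. We assume (3) throughout and write $H=(M+M^{\mathrm T})/2$. The matrix $M$ is *monotone* if $H\succeq0$ and *positive definite* if $H\succ0$. Monotone LCPs include linear and convex quadratic programs, and positive definite LCPs have exactly one solution [1].

The fixed point iteration (FPI) method of Ke [3], as extended to GAVEs in [4], reads

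$$x^{(k+1)}=A^{-1}(By^{(k)}+q),\qquad y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|. \tag{4}$$

Under (3) it is a relaxed Douglas–Rachford iteration, so it converges on every solvable monotone LCP when $0<\omega<1$ [5, 6]. Li, Li and Dou [4] obtained the FPI-SS method by replacing the solve in (4) with one sweep of the shift-splitting (SS) iteration [7]. They suggested that SOR-based and HSS-based [8] splittings might give similar results.

General splittings $A=P-Q$ were analyzed by Song and Song [9] and by Li, Chen and Han [10]. For this iteration, the convergence conditions of [4] and the weaker ones of [10, Corollary 2] all imply

$$\|P^{-1}Q\|+\|P^{-1}B\|<1 .$$

This forces $\|A^{-1}B\|<1$, which is equivalent to $H\succ0$. Results for inner–outer methods such as Picard-HSS [11] require sufficiently many inner sweeps. None of these analyses suggests that a more accurate inner solve can do harm.

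We ask whether the single SS sweep has a special status. We call an inner solver *uniformly convergent* if one value of $\omega$ gives convergence on all solvable monotone LCPs with $\|M\|\le L$. For $L\ge1$, our answers are as follows.

- Among convergent inner solvers that are rational functions of $M$, exactly those with $P=\theta A+cI$ are uniformly convergent (Theorem 4). For the FPI-SS method we give an explicit range of $\omega$ for every shift (Theorem 1).
- Two or more SS sweeps are never uniformly convergent. On the class $H\succeq\mu I$, and for $\omega$ in the range of Theorem 1, the harmful sweep counts are $2\le\ell\le\ell_*$, up to a bounded error in an explicit $\ell_*$ (Theorem 5 and Corollary 2).
- One HSS sweep is uniformly convergent (Corollary 1). One SOR sweep is unstable on some positive definite problem, whatever the parameters (Example 2).

The closest results we know in operator splitting are the following. Bredies and Sun [12] proved that a Douglas–Rachford method for saddle point problems converges with any finite number of suitable *symmetric* inner iterations. Liu, Xu and Yin [13] allow a fixed number of inner steps in a primal–dual method under strong convexity. Ryu [14] characterized Douglas–Rachford splitting among methods that use each resolvent once and store no extra vector. Our characterization concerns a different family, with two stored vectors and any number of shifted solves with a nonsymmetric matrix. The integral term in our Lyapunov function is the classical Lur'e–Popov device [15, Chapter 7].

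We use $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius and $\mathbf 1$ for the vector of ones. The class $\mathcal M(\mu,L)$ consists of the real square matrices of all orders with $H\succeq\mu I$ and $\|M\|\le L$. We also put

$$\Gamma_L=\{m\in\mathbb C:\operatorname{Re}m\ge0,\ |m|\le L\},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Section 2 describes the method. Section 3 proves the convergence results, and Section 4 proves the divergence results and the characterization. Section 5 gives two examples, and Section 6 concludes.

## 2 The inexact fixed point iteration (IFPI) method

The following scheme is the relaxed matrix splitting iteration of [9].

**Algorithm 1** (The IFPI method). Let $M$ be monotone, let $A=P-Q$ with $P$ nonsingular, and let $\omega>0$. Starting from $x^{(0)},y^{(0)}\in\mathbb R^n$, compute for $k=0,1,2,\dots$

$$\begin{cases}x^{(k+1)}=P^{-1}(Qx^{(k)}+By^{(k)}+q),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.\end{cases} \tag{5}$$

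Its fixed points are the pairs $(x^*,|x^*|)$ where $x^*$ solves (1). The inner iteration matrix is $T=P^{-1}Q$. Conversely, any $T$ with $I-T$ nonsingular arises from $Q=AT(I-T)^{-1}$.

For $\alpha>0$ let

$$C=(\alpha I+A)^{-1}(\alpha I-A).$$

Applying $\ell$ SS sweeps to $Ax=By^{(k)}+q$, starting from $x^{(k)}$, gives $T=C^\ell$. We call this method FPI-SS($\ell$). The case $\ell=1$ is the FPI-SS method, for which $Q=\frac12(\alpha I-A)$.

A rational function $\varphi$ with real coefficients is *admissible* if $|\varphi|<1$ on $\Gamma_L$. This says that the inner iteration $T=\varphi(M)$ converges for every $M\in\mathcal M(0,L)$. The corresponding splitting has

$$Q=\eta(M),\qquad \eta(m)=\frac{(1+m)\varphi(m)}{1-\varphi(m)}. \tag{6}$$

We say that $\varphi$ is of *shift type* if $\eta$ is a polynomial of degree at most one, that is, if $P=\theta A+cI$ for real constants $\theta,c$.

**Remark 1** The exact solve, one Richardson step and one SS sweep are of shift type. A function of shift type has degree at most one. Hence $\ell\ge2$ SS sweeps, with equal or different positive shifts, are admissible but not of shift type.

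Let $D$ be a diagonal matrix with diagonal entries $\pm1$. For $q=(AD-B)\mathbf 1$ the vector $x^*=D\mathbf 1$ solves (1). Near the corresponding fixed point, (5) is affine with linear part

$$\mathcal J_D=\begin{pmatrix}T&P^{-1}B\\ \omega DT&(1-\omega)I+\omega DP^{-1}B\end{pmatrix}. \tag{7}$$

We use three terms.

- The method *converges on* $M$ if, for every $q$ for which (2) is solvable and every initial pair, the iterates converge R-linearly to a fixed point.
- It is *unstable on* $M$ if $\rho(\mathcal J_D)>1$ for some $D$.
- It *fails on* $M$ if, for some $q$ for which (2) has a unique solution, $\{x^{(k)}\}$ has no limit for Lebesgue-almost every initial pair.

## 3 Convergence of the IFPI method

We begin with two known results and a bound on $C$.

**Lemma 1** [16] *Let $g:\mathbb R^N\to\mathbb R^N$ be continuous and piecewise affine with finitely many polyhedral pieces, and let $g^{-1}(0)\ne\emptyset$. There are $\kappa,\varepsilon>0$ such that $\operatorname{dist}(u,g^{-1}(0))\le\kappa\|g(u)\|$ whenever $\|g(u)\|\le\varepsilon$.*

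**Lemma 2** [17] *If $f$ is rational and has no pole in the numerical range $W(M)$, then $\|f(M)\|\le(1+\sqrt2)\max_{W(M)}|f|$.*

**Lemma 3** *If $L\ge1$ and $M\in\mathcal M(0,L)$, then*

$$\|C\|\le\delta_L:=\left(\frac{(\alpha-1)^2+L^2}{(\alpha+1)^2+L^2}\right)^{1/2}<1,$$

*with equality for $M=LJ$.*

*Proof* Let $\|x\|=1$ and $h=x^{\mathrm T}Hx\ge0$. Then

$$\frac{\|(\alpha I-A)x\|^2}{\|(\alpha I+A)x\|^2}=1-\frac{4\alpha(1+h)}{(\alpha+1)^2+2(\alpha+1)h+\|Mx\|^2}.$$

Since $2(\alpha+1)\le(\alpha+1)^2+L^2$, the last denominator is at most $(1+h)((\alpha+1)^2+L^2)$. For $M=LJ$ we have $h=0$ and $\|Mx\|=L$. ∎

In the rest of this section $M$ is monotone and $x^*$ is a solution of (1). Put $U=A^{-1}B$, and denote the errors by

$$x_k=x^{(k)}-x^*,\qquad y_k=y^{(k)}-|x^*|,\qquad v_k=|x^{(k)}|-|x^*|.$$

The vectors

$$e_k=x_k-Uy_k,\qquad r_k=v_{k+1}-y_k,\qquad d_k=x_{k+1}-x_k$$

do not depend on the choice of $x^*$. From (5),

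$$x_{k+1}=Uy_k+Te_k,\quad d_k=(T-I)e_k,\quad y_{k+1}=y_k+\omega r_k,\quad e_{k+1}=Te_k-\omega Ur_k. \tag{8}$$

With $p_k=A^{-1}y_k$ we have $Uy_k=Bp_k$, and therefore

$$\|y_k\|^2-\|Uy_k\|^2=4p_k^{\mathrm T}Hp_k. \tag{9}$$

In particular $\|U\|\le1$. Since $\|y_k+r_k\|=\|v_{k+1}\|\le\|x_{k+1}\|$, we also have

$$\omega^{-1}(\|y_{k+1}\|^2-\|y_k\|^2)\le\|x_{k+1}\|^2-\|y_k\|^2-(1-\omega)\|r_k\|^2. \tag{10}$$

If $\sum_{j\ge0}\|T^j\|^2\le\Lambda$, define $\|e\|_*^2=\sum_{j\ge0}\|T^je\|^2$. Then $\Lambda\ge1$, $\|e\|^2\le\|e\|_*^2\le\Lambda\|e\|^2$ and $\|Te\|_*^2=\|e\|_*^2-\|e\|^2$. Hence (8) gives

$$\begin{aligned}\|e_{k+1}\|_*^2-\|e_k\|_*^2&\le-\|e_k\|^2+2\omega\Lambda\|e_k\|\|r_k\|+\omega^2\Lambda\|r_k\|^2\\&\le-\tfrac12\|e_k\|^2+3\Lambda^2\omega^2\|r_k\|^2.\end{aligned} \tag{11}$$

**Lemma 4** *Suppose there are $c_1,c_2>0$ such that, for every orbit and every solution $x^*$, some numbers $V_k$ satisfy*

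$$0\le V_k\le c_1(\|y_k\|^2+\|e_k\|^2),\qquad V_{k+1}\le V_k-c_2(\|r_k\|^2+\|e_k\|^2).$$

*Then the iterates converge R-linearly to a fixed point.*

*Proof* Let $u_k=(x^{(k)},y^{(k)})$, let $\mathcal F$ be the set of fixed points, and put $t_k=\sum_{j\ge k}\|u_{j+1}-u_j\|^2$. By (8), $\|u_{j+1}-u_j\|^2$ is at most a constant times $\|r_j\|^2+\|e_j\|^2$. Summing the hypothesis for the fixed point nearest to $u_k$ gives $t_k\le c\operatorname{dist}(u_k,\mathcal F)^2$, with $c$ independent of $k$.

Thus $u_{k+1}-u_k\to0$, and Lemma 1 yields $t_k\le c'\|u_{k+1}-u_k\|^2=c'(t_k-t_{k+1})$ for large $k$. So $t_k$ decays geometrically. Hence $u_k$ converges R-linearly, and its limit lies in $\mathcal F$. ∎

The main estimate applies to splittings of the form

$$Q=AS+\Omega+HX,\qquad S\text{ symmetric},\quad \Omega\text{ diagonal},\quad X\text{ arbitrary}. \tag{12}$$

Define

$$\Phi(x)=\sum_i\Omega_{ii}\int_0^{x_i}\bigl(t+|x_i^*|-|x_i^*+t|\bigr)\,dt,\qquad W_k=\omega^{-1}\|y_k\|^2+x_k^{\mathrm T}Sx_k+\Phi(x_k).$$

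Each integrand is nondecreasing, is $2$-Lipschitz and vanishes at $0$. Hence $|\Phi(x)|\le\|\Omega\|\|x\|^2$, and $\Phi\ge0$ if $\Omega\succeq0$.

**Lemma 5** *Assume (12). Let $\Omega_-=\max(-\Omega,0)$ entrywise and $Y=2A^{-1}(\Omega+HX)-X$. Then*

$$W_{k+1}-W_k\le-(1-\omega)\|r_k\|^2-\langle r_k,\Omega d_k\rangle+\mathcal R_k, \tag{13}$$

*where*

$$\mathcal R_k=\|Te_k\|^2+(Te_k)^{\mathrm T}S(Te_k)-e_k^{\mathrm T}Se_k+\langle Te_k,\Omega d_k\rangle+d_k^{\mathrm T}\Omega_-d_k+\tfrac14(Yd_k)^{\mathrm T}H(Yd_k).$$

*Proof* We omit the index $k$ on $e,d,r,p$. Since $Pd=-Ae$ and $Te=e+d$, we have $Te=-A^{-1}Qd$. The identity $B=2H-A^{\mathrm T}$ gives $A^{-\mathrm T}Uy_k=2A^{-\mathrm T}Hp-p$. Using (8), (9) and (12), we obtain

$$\begin{aligned}\|x_{k+1}\|^2-\|y_k\|^2&=\|Te\|^2-4p^{\mathrm T}Hp+2\langle Uy_k,Te\rangle\\&=\|Te\|^2-\bigl(4p^{\mathrm T}Hp+2\langle Hp,Yd\rangle\bigr)-2\langle Uy_k,Sd\rangle+2\langle p,\Omega d\rangle.\end{aligned}$$

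We treat the last three terms in turn. First, since $H\succeq0$,

$$-\bigl(4p^{\mathrm T}Hp+2\langle Hp,Yd\rangle\bigr)\le\tfrac14(Yd)^{\mathrm T}H(Yd).$$

Second, since $Uy_k=x_k-e$ and $S$ is symmetric,

$$-2\langle Uy_k,Sd\rangle=x_k^{\mathrm T}Sx_k-x_{k+1}^{\mathrm T}Sx_{k+1}+(Te)^{\mathrm T}S(Te)-e^{\mathrm T}Se.$$

Third,

$$2p=y_k-Uy_k=(v_{k+1}-x_{k+1})-r+Te.$$

Here $\nabla\Phi(x_{k+1})=\Omega(x_{k+1}-v_{k+1})$. For a nondecreasing $2$-Lipschitz function $g$, the integral $\int_a^b(g(b)-g(t))\,dt$ lies in $[0,(b-a)^2]$. Applying this to each coordinate gives

$$\langle v_{k+1}-x_{k+1},\Omega d\rangle\le\Phi(x_k)-\Phi(x_{k+1})+d^{\mathrm T}\Omega_-d.$$

Substituting these relations into (10) proves (13). ∎

We first apply this estimate to the FPI-SS method.

**Theorem 1** *Let $M$ be monotone, let $\alpha>0$, and let $\|C\|\le\delta<1$. If*

$$0<\omega<\frac{1-\delta}{\alpha+2}, \tag{14}$$

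*then the FPI-SS method converges on $M$. In particular, for $L\ge1$ and $\delta=\delta_L$, it converges on every $M\in\mathcal M(0,L)$.*

*Proof* In (12) we have $S=-\frac12I$, $\Omega=\frac\alpha2I$ and $X=0$. Put $\bar e=e_k+\frac12d_k$. The relation $Pd_k=-Ae_k$ becomes $\alpha d_k=-2A\bar e$, so $Yd_k=-2\bar e$. Therefore

$$\begin{aligned}\mathcal R_k&=\tfrac12(\|e_k\|^2+\|Te_k\|^2)+\langle\bar e+\tfrac12d_k,\tfrac\alpha2d_k\rangle+\bar e^{\mathrm T}H\bar e\\&=\|\bar e\|^2+\tfrac14\|d_k\|^2-\bar e^{\mathrm T}A\bar e+\tfrac\alpha4\|d_k\|^2+\bar e^{\mathrm T}H\bar e=\tfrac{1+\alpha}4\|d_k\|^2.\end{aligned}$$

Let $\kappa=\alpha+2$. Since $\|d_k\|\le2\|e_k\|$, (13) and the arithmetic–geometric mean inequality give

$$W_{k+1}-W_k\le-\Bigl(1-\omega-\frac{\alpha}{2\kappa}\Bigr)\|r_k\|^2+\Bigl(\frac{\alpha\kappa}2+1+\alpha\Bigr)\|e_k\|^2.$$

By (8) and convexity of the square,

$$\|e_{k+1}\|^2\le\delta\|e_k\|^2+\frac{\omega^2}{1-\delta}\|r_k\|^2.$$

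Set $V_k=W_k+\frac{\kappa^2}{2(1-\delta)}\|e_k\|^2$. Using $\kappa\omega<1-\delta$, we get

$$V_{k+1}-V_k\le-(\kappa^{-1}-\omega)\|r_k\|^2-\|e_k\|^2,$$

and $\kappa^{-1}-\omega>0$. Moreover $V_k\ge0$, because $\frac12\|x_k\|^2\le\|y_k\|^2+\|e_k\|^2$, $\Phi\ge0$, $\omega^{-1}>2$ and $\kappa^2/2>2$. Lemma 4 completes the proof. ∎

The same argument covers every splitting of the form (12), with a less explicit range of $\omega$.

**Theorem 2** *For each $\Lambda\ge1$ there is $\omega_0>0$ with the following property. Let $M$ be monotone, let (12) hold, and suppose that $\|M\|$, $\|S\|$, $\|\Omega\|$, $\|X\|$ and $\sum_{j\ge0}\|T^j\|^2$ are at most $\Lambda$. Then the IFPI method converges on $M$ for $0<\omega\le\omega_0$.*

*Proof* We have $\|A^{-1}\|\le1$ and $\|T\|^2\le\Lambda$. By Lemma 5 there is $c\ge2$, depending only on $\Lambda$, such that for $\omega\le1/2$

$$W_{k+1}-W_k\le-\tfrac14\|r_k\|^2+c\|e_k\|^2,\qquad \bigl|W_k-\omega^{-1}\|y_k\|^2\bigr|\le c(\|y_k\|^2+\|e_k\|^2).$$

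Set $V_k=W_k+2(c+1)\|e_k\|_*^2$. Then $V_k\ge0$ for $\omega\le1/c$, and (11) gives

$$V_{k+1}-V_k\le-\bigl(\tfrac14-6(c+1)\Lambda^2\omega^2\bigr)\|r_k\|^2-\|e_k\|^2.$$

Lemma 4 applies once $\omega$ is below a bound that depends only on $\Lambda$. ∎

**Corollary 1** *Let $\alpha,L>0$, and let the inner solver be one HSS sweep with parameter $\alpha$. There is $\omega_0>0$ such that the IFPI method converges on every $M\in\mathcal M(0,L)$ for $0<\omega\le\omega_0$.*

*Proof* Put $K=M-H$. The HSS splitting [8] has $P=\frac1{2\alpha}((\alpha+1)I+H)(\alpha I+K)$, so

$$Q=\frac{1-\alpha}{2\alpha}A+\frac{\alpha^2-1}{2\alpha}I+H\,\frac{K-I}{2\alpha}.$$

This is of the form (12). The matrix $(\alpha I+K)T(\alpha I+K)^{-1}$ is the product of $((\alpha+1)I+H)^{-1}((\alpha-1)I-H)$ and an orthogonal matrix. Hence

$$\|T^j\|\le\alpha^{-1}\sqrt{\alpha^2+L^2}\,\sigma^j,\qquad \sigma=\max_{1\le t\le1+L}\frac{|\alpha-t|}{\alpha+t}<1,$$

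and Theorem 2 applies. ∎

**Remark 2** Theorem 2 also covers symmetric $T$ with $\|T\|\le\tau<1$, by taking $S=T(I-T)^{-1}$. An example is any number of Richardson steps on the normal equations with step size $(1+L)^{-2}$. This case is the analogue of the setting of [12].

Without the structure (12), strong monotonicity is sufficient.

**Theorem 3** *Let $M\in\mathcal M(\mu,L)$, $\sum_{j\ge0}\|T^j\|^2\le\Lambda$ and $0<\omega\le1/2$. If*

$$\mu>6\Lambda^2(1+L)^2\omega^2\|T\|^2, \tag{15}$$

*then the IFPI method converges on $M$.*

*Proof* Put $\epsilon=4\mu/(1+L)^2\in(0,1]$. By (9), $\|Uy_k\|^2\le(1-\epsilon)\|y_k\|^2$. Then (8) and the Cauchy–Schwarz inequality give

$$\|x_{k+1}\|^2\le\|y_k\|^2+\epsilon^{-1}\|T\|^2\|e_k\|^2.$$

Let $V_k=\omega^{-1}\|y_k\|^2+(12\Lambda^2\omega^2)^{-1}\|e_k\|_*^2$. By (10) and (11),

$$V_{k+1}-V_k\le-\tfrac14\|r_k\|^2-\Bigl(\frac1{24\Lambda^2\omega^2}-\frac{\|T\|^2}{\epsilon}\Bigr)\|e_k\|^2.$$

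The bracket is positive by (15), so Lemma 4 applies. ∎

## 4 Divergence of the IFPI method and the characterization

We now regard a splitting as a rule $M\mapsto Q(M)$. Let $M_0$ be monotone, and let $F$ be a set of two indices with $(M_0)_{FF}=0$. Write $A_0=M_0+I$ and $Q_0=Q(M_0)$, and define the real number $\Delta$ by

$$(Q_0A_0^{\mathrm T})_{FF}-(Q_0A_0^{\mathrm T})_{FF}^{\mathrm T}=2\Delta J.$$

Let $E$ have the block $J$ in position $F\times F$ and zeros elsewhere, and put

$$M_s=M_0+sE+s^2I.$$

The symmetric part of $M_s$ is at least $s^2I$. The next lemma shows that $\Delta\ne0$ is an obstruction to uniform convergence.

**Lemma 6** *Suppose that $\Delta\neq0$ and $\|M_0\|,\|Q_0\|\le\Lambda$. Suppose also that for $|s|\le s_0$ the splitting of $M_s$ is defined and $\|Q(M_s)-Q_0\|\le\Lambda|s|$.*

(a) *For every $\omega>0$, the method is unstable on $M_s$ for all sufficiently small $|s|$ with $s\Delta<0$.*

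(b) *Suppose in addition that $\|T(M_0)\|\le1$. There is $c>0$, depending only on $\Lambda$, such that the method is unstable on $M_s$ whenever $0<\omega\le1$, $s\Delta<0$ and $|s|\le\min\{s_0,c\,\omega|\Delta|\}$.*

*Proof* Let $D$ be $-1$ on $F$ and $+1$ on the complement $F'$. For small complex $\xi$, put $\lambda=1+\omega\xi$ and

$$R(\xi)=\frac{1+\xi}{\lambda}(\lambda P-Q)-BD=A-BD+\xi(A+\omega Q)+\frac{\omega(1-\omega)\xi^2}{1+\omega\xi}Q,$$

where all matrices belong to $M_s$. If $R(\xi)x=0$ with $x\ne0$, then $(x,\lambda Dx/(1+\xi))$ is an eigenvector of (7) with eigenvalue $\lambda$. It therefore suffices to find a small zero of $\det R$ with $\operatorname{Re}\xi>0$.

In the partition $(F,F')$,

$$A-BD=2\begin{pmatrix}sJ+s^2I&0\\(M_0)_{F'F}&I\end{pmatrix}.$$

Put $\xi=s\zeta$ and $N=A_0+\omega Q_0$. For bounded $\zeta$ we have $R_{F'F'}=2I+O(s)$, and the Schur complement of this block is

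$$s\bigl[2J+\zeta\bigl(N_{FF}-N_{FF'}(M_0)_{F'F}\bigr)\bigr]+O(s^2).$$

The symmetric part of $M_0$ is positive semidefinite with zero $F\times F$ block, so its columns in $F$ vanish. Thus

$$A_0^{\mathrm T}\text{ and }I-M_0\text{ have the same columns in }F. \tag{16}$$

It follows that

$$N_{FF}-N_{FF'}(M_0)_{F'F}=(NA_0^{\mathrm T})_{FF}=G+\omega\Delta J$$

with $G$ symmetric. Consequently, $s^{-2}$ times the determinant of the Schur complement is an analytic function of $\zeta$ of the form

$$f(\zeta)+O(s),\qquad f(\zeta)=\zeta^2\det G+(2+\omega\Delta\zeta)^2, \tag{17}$$

uniformly on bounded sets.

(a) Choose the sign of the square root so that $\omega\Delta\pm\sqrt{-\det G}$ has a nonzero real part with the sign of $\Delta$. Then

$$\zeta_0=\frac{-2}{\omega\Delta\pm\sqrt{-\det G}}$$

is a zero of $f$, and $\Delta\operatorname{Re}\zeta_0<0$. By Hurwitz's theorem, (17) has a zero $\zeta$ near $\zeta_0$ for small $|s|$. If $s\Delta<0$, then $\operatorname{Re}(s\zeta)>0$.

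(b) Write $T_0=T(M_0)$. Since $\|T_0\|\le1$, the symmetric part of $(I-T_0)^{-1}$ is at least $\frac12I$. Now

$$N=A_0\bigl[(1-\omega)I+\omega(I-T_0)^{-1}\bigr],$$

so $G\succeq\frac12(A_0A_0^{\mathrm T})_{FF}\succeq\frac12I$. Hence $g=\sqrt{\det G}\ge\frac12$, and $g$ and $|\Delta|$ are bounded in terms of $\Lambda$.

The zeros of $f$ are $\zeta_0=-2/(\omega\Delta+\mathrm ig)$ and $\bar\zeta_0$, and $|\zeta_0|\le4$. Let

$$\varrho=\tfrac12\min\{|\operatorname{Re}\zeta_0|,\operatorname{Im}\zeta_0\}=\frac{\min\{\omega|\Delta|,g\}}{g^2+\omega^2\Delta^2}\ge c'\omega|\Delta|,$$

where $c'>0$ depends only on $\Lambda$. On the circle $|\zeta-\zeta_0|=\varrho$,

$$|f(\zeta)|\ge(g^2+\omega^2\Delta^2)\,\varrho\operatorname{Im}\zeta_0=2g\varrho\ge\varrho.$$

For $|\zeta|\le6$ and $\omega\le1$, both the range of $s$ in which (17) holds and the constant in its remainder depend only on $\Lambda$. For small $c$, Rouché's theorem therefore gives a zero inside the circle. Its real part has the sign of $\operatorname{Re}\zeta_0$, which is opposite to that of $\Delta$. ∎

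We next pass from instability to failure.

**Lemma 7** (a) *Let the method be unstable on a positive definite $M$, and let $B$ and $Q$ be nonsingular. If $\omega=1$, assume also that $Q+BD'$ is nonsingular for every diagonal $D'$ with diagonal entries $\pm1$. Then the method fails on $M$.*

(b) *Let $\varphi$ be admissible and not of shift type. If the method with $T=\varphi(M)$ is unstable on a positive definite $M$ with $\|M\|<L$, then it fails on matrices arbitrarily close to $M$.*

*Proof* (a) Take $D$ with $\rho(\mathcal J_D)>1$ and $q=(AD-B)\mathbf 1$. If $x^{(k)}$ converges, then so does $y^{(k)}=B^{-1}(Px^{(k+1)}-Qx^{(k)}-q)$, and the limit is the unique fixed point. The orbit eventually stays where the iteration is affine. It must therefore enter the stable affine subspace of $\mathcal J_D$, which is a null set.

If $\omega\ne1$, the iteration map has finitely many affine pieces, each with determinant $(1-\omega)^n\det T\ne0$. Preimages of null sets are thus null, and the convergent initial pairs lie in a countable union of null sets.

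If $\omega=1$, then $x^{(k+1)}=P^{-1}(Qx^{(k)}+B|x^{(k)}|+q)$ for $k\ge1$. This map has invertible pieces, and its linear part at the solution has the same nonzero eigenvalues as $\mathcal J_D$. The same argument shows that the values of $x^{(1)}$ leading to convergence form a null set. Finally, $x^{(1)}$ is a surjective affine function of the initial pair.

(b) The condition $\rho(\mathcal J_D)>1$ is open in $M$. The determinants of $B$, $Q$ and $Q+BD'$ are rational functions of the entries of $M$. At $M=mI$ they are products of the factors $m-1$, $\eta(m)$ and $\eta(m)\pm(m-1)$. None of these vanishes identically, because $\eta$ is not affine. Hence the hypotheses of (a) hold on a dense subset of a neighborhood of $M$. ∎

For $a>0$ and $\operatorname{Re}\gamma\ge0$, we use the test matrices

$$Z=\begin{pmatrix}0&-a\\a&\gamma\end{pmatrix}\in\mathbb C^{2\times2},\qquad M_0=\begin{pmatrix}0&-aI_2\\aI_2&(\operatorname{Re}\gamma)I_2+(\operatorname{Im}\gamma)J\end{pmatrix},\qquad F=\{1,2\}. \tag{18}$$

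The matrix $M_0$ is monotone and is obtained from $Z$ by replacing $\mathrm i$ with $J$. This replacement preserves sums, products and norms. If $\varphi$ is admissible and $\|Z\|\le L$, then (6) and (16) give

$$\Delta=\operatorname{Im}[\psi(Z)]_{11},\qquad \psi(m)=(1-m)\eta(m)=\frac{(1-m^2)\varphi(m)}{1-\varphi(m)}. \tag{19}$$

**Lemma 8** *Let $L\ge1$, and let $\varphi$ be admissible and not of shift type. Some matrix $M_0$ of the form (18) satisfies $\|M_0\|<L$, $\|\varphi(M_0)\|<1$ and $\Delta\ne0$.*

*Proof* Write $\psi(m)=\psi(0)+\psi'(0)m+m^2\chi(m)$, where $\chi$ is rational without poles in $\Gamma_L$. Suppose that $\chi$ is constant. Then $\psi$ is a polynomial of degree at most two. Since $1\in\Gamma_L$, the value $\eta(1)$ is finite, so $\psi(1)=0$. Hence $\eta$ is affine, a contradiction.

By the open mapping theorem, $\operatorname{Im}\chi(\gamma)\ne0$ for some $\gamma$ in the interior of $\Gamma_L$. From (18),

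$$[\psi(Z)]_{11}=\psi(0)-a^2[\chi(Z)]_{22},$$

and $\psi(0)$ is real. As $a\to0$ we have $Z\to\operatorname{diag}(0,\gamma)$, so $\Delta/a^2\to-\operatorname{Im}\chi(\gamma)\neq0$. Also $\|Z\|\to|\gamma|<L$ and $\|\varphi(Z)\|\to\max\{|\varphi(0)|,|\varphi(\gamma)|\}<1$. Any sufficiently small $a$ will do. ∎

We can now prove the characterization.

**Theorem 4** *Let $L\ge1$, let $\varphi$ be admissible, and consider the IFPI method with $T=\varphi(M)$.*

(i) *If $\varphi$ is of shift type, there is $\omega_0>0$ such that the method converges on every $M\in\mathcal M(0,L)$ for $0<\omega\le\omega_0$.*

(ii) *If $\varphi$ is not of shift type, then for every $\omega>0$ the method fails on some positive definite $M\in\mathbb R^{4\times4}$ with $\|M\|<L$.*

(iii) *In case (ii) there are $c_1,c_2>0$, depending only on $\varphi$ and $L$, with the following property for $0<\omega\le1/2$. If $0\le\mu\le c_1\omega^2$, the method fails on some $4\times4$ matrix in $\mathcal M(\mu,L)$. If $\mu\ge c_2\omega^2$, it converges on every matrix in $\mathcal M(\mu,L)$.*

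*Proof* Let $\tau=\max_{\Gamma_L}|\varphi|<1$. The numerical range of any $M\in\mathcal M(0,L)$ lies in $\Gamma_L$, so Lemma 2 gives $\|T^j\|\le(1+\sqrt2)\tau^j$. Thus $\sum_j\|T^j\|^2$ is bounded on the class.

For shift type, $Q=(\theta-1)A+cI$ has the form (12), and (i) follows from Theorem 2. The convergence statement in (iii) follows from Theorem 3.

If $\varphi$ is not of shift type, take $M_0$ from Lemma 8. The rule $Q$ is smooth near $M_0$, so Lemma 6 applies for some $\Lambda$ and $s_0$. We choose $s_0$ so small that $\|M_s\|<L$ for $|s|\le s_0$. Lemmas 6(a) and 7(b) give (ii).

By Lemma 6(b), the method is unstable on some $M_s$ with $|s|=c\,\omega$, where $c>0$ does not depend on $\omega\le1/2$. By Lemma 7(b), it fails on a nearby matrix in $\mathcal M(s^2/2,L)$. This proves the rest of (iii). ∎

For SS sweeps we can also determine how the threshold depends on their number.

**Theorem 5** *Let $\alpha>0$ and $L\ge1$. There are $c_1,c_2>0$, depending only on $\alpha$ and $L$, such that the following holds for all $\ell\ge2$ and $0<\omega\le1/2$.*

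(i) *If $\mu\ge c_2\,\omega^2\delta_L^{2\ell}$, then FPI-SS($\ell$) converges on every matrix in $\mathcal M(\mu,L)$.*

(ii) *If $0\le\mu\le c_1\,\omega^2\delta_L^{2\ell}$, then FPI-SS($\ell$) fails on some $4\times4$ matrix in $\mathcal M(\mu,L)$.*

*Proof* Write $\delta=\delta_L$. Part (i) is Theorem 3 with $\|T\|\le\delta^\ell$ and $\Lambda=(1-\delta^2)^{-1}$.

For (ii), any finite number of values of $\ell$ is covered by Theorem 4(iii) and Remark 1. So let $\ell$ be large. All constants below depend only on $\alpha$ and $L$.

For $\sigma>0$ write

$$\frac{\alpha-1-\mathrm i\sigma}{\alpha+1+\mathrm i\sigma}=\nu(\sigma)e^{\mathrm i\vartheta(\sigma)}$$

with smooth $\nu>0$ and $\vartheta$. Then $\nu(L)=\delta$, and

$$\vartheta'(L)=-\frac{2\alpha(\alpha^2-1+L^2)}{((\alpha-1)^2+L^2)((\alpha+1)^2+L^2)}<0.$$

Hence there are $b>1$ and $c_3>0$ such that, for all large $\ell$, the function $\ell\vartheta$ varies by at least $2\pi$ on $[L-b/\ell,\,L-1/\ell]$, and $\nu^\ell\ge c_3\delta^\ell$ there.

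Let $\varphi(m)=\bigl(\frac{\alpha-1-m}{\alpha+1+m}\bigr)^\ell$. We can choose $\sigma_1,\sigma_2$ in this interval with

$$\varphi(\mathrm i\sigma_1)=\mathrm it_1,\qquad \varphi(-\mathrm i\sigma_2)=\mathrm it_2,\qquad c_3\delta^\ell\le t_1,t_2<1.$$

Take $a=\sqrt{\sigma_1\sigma_2}$ and $\gamma=\mathrm i(\sigma_1-\sigma_2)$ in (18). Then $Z$ is skew-Hermitian with eigenvalues $\mathrm i\sigma_1$ and $-\mathrm i\sigma_2$. So $\|M_0\|\le L-1/\ell$, and $[\psi(Z)]_{11}$ is a convex combination of $\psi(\mathrm i\sigma_1)$ and $\psi(-\mathrm i\sigma_2)$. These two numbers have imaginary parts $(1+\sigma_j^2)t_j/(1+t_j^2)\ge t_j/2$. By (19),

$$\Delta\ge\tfrac12c_3\delta^\ell.$$

It remains to check that Lemma 6(b) applies uniformly in $\ell$. For $M,M'\in\mathcal M(0,L)$ of the same order, the identity $C=2\alpha(\alpha I+A)^{-1}-I$ gives $\|C(M)-C(M')\|\le\frac12\|M-M'\|$. Hence

$$\|C(M)^\ell-C(M')^\ell\|\le\tfrac12\ell\delta^{\ell-1}\|M-M'\|\le\frac{\|M-M'\|}{2(1-\delta)}.$$

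Thus $Q=A((I-C^\ell)^{-1}-I)$ is bounded and Lipschitz on the class, uniformly in $\ell$. For $|s|\le s_0:=1/(4\ell)$ we have $\|M_s\|<L$, and $s_0\ge\frac14(1-\delta)\delta^\ell$.

Lemma 6(b) now gives instability on $M_s$ for $s=-c_4\,\omega\delta^\ell$, with $c_4>0$ small. By Lemma 7(b), the method fails on a nearby matrix in $\mathcal M(s^2/2,L)$. ∎

**Corollary 2** *Let $\alpha>0$ and $L\ge1$. There is $b>0$, depending only on $\alpha$ and $L$, with the following property. Let $0<\mu\le L$ and $0<\omega<(1-\delta_L)/(\alpha+2)$, and put*

$$\ell_*=\frac{\log(\omega/\sqrt\mu)}{\log(1/\delta_L)}.$$

*Then FPI-SS($\ell$) converges on every matrix in $\mathcal M(\mu,L)$ if $\ell=1$ or $\ell\ge\ell_*+b$. On the other hand, there is a single LCP with matrix in $\mathcal M(\mu,L)$ on which, for almost every initial pair, FPI-SS($\ell$) has no limit for any $\ell$ with $2\le\ell\le\ell_*-b$.*

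*Proof* Since $\mu=\omega^2\delta_L^{2\ell_*}$, the convergence statement follows from Theorems 1 and 5(i). For the last statement, take the direct sum of the problems given by Theorem 5(ii) for these values of $\ell$. The iteration acts on each block separately. ∎

**Remark 3** The usual inner–outer estimate $\|T\|+(1+\|T\|)\|U\|<1$ requires $\delta_L^\ell=O(\mu)$ on $\mathcal M(\mu,L)$. Theorem 5 replaces this by $\delta_L^\ell=O(\sqrt\mu/\omega)$. For fixed $\omega\le1/2$ and $\mu\to0$, this halves the required number of sweeps, and no further reduction of the leading term is possible with $\ell\ge2$.

## 5 Examples

Both examples are worked out analytically.

**Example 1** (One sweep against two). Let $\alpha=1$, let $\varepsilon>0$ be small, and take

$$M=\begin{pmatrix}\varepsilon^2&\varepsilon&-1&0\\-\varepsilon&\varepsilon^2&0&-1\\1&0&\varepsilon^2&-1\\0&1&1&\varepsilon^2\end{pmatrix},\qquad q=w^*-Mz^*,$$

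with $z^*=(2,2,0,0)^{\mathrm T}$ and $w^*=(0,0,2,2)^{\mathrm T}$. This is the matrix $M_s$ for $a=1$, $\gamma=\mathrm i$ and $s=-\varepsilon$.

As $\varepsilon\to0$ we have $\|M\|\to(1+\sqrt5)/2<\sqrt3$. So we may take $L=\sqrt3$ and $\delta_L=\sqrt{3/7}$. Then $\omega=0.1$ satisfies (14), and the FPI-SS method converges from every initial pair.

For two sweeps, $Q=M^2/4$ and $[\psi(Z)]_{11}=(-1+\mathrm i)/4$. Thus $\Delta=1/4$ and $G=(2-\omega/4)I$. For $0<\omega<2$, the zeros of $f$ in (17) are simple, and the linearization at the solution has eigenvalues

$$\lambda=1+\frac{8\omega\varepsilon}{\omega\pm\mathrm i(8-\omega)}+O(\varepsilon^2),\qquad |\lambda|=1+\frac{8\omega^2\varepsilon}{\omega^2+(8-\omega)^2}+O(\varepsilon^2).$$

By Lemma 7(a), with the same $\alpha=1$ and $\omega=0.1$, FPI-SS(2) has no limit for almost every initial pair once $\varepsilon$ is small enough. The growth rate is small, so this instability could go unnoticed in a short run.

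If the diagonal of $M$ is deleted, the LCP becomes the optimality system of a linear program with two variables and two constraints. The deleted entries affect only the remainder in (17), so the same eigenvalue expansion holds for that linear program.

**Example 2** (One SOR sweep). Let $P=\tau^{-1}A_D+A_L$, where $\tau>0$ and $A_D$, $A_L$ are the diagonal and strictly lower triangular parts of $A$. Take

$$M_0=a\begin{pmatrix}0&-1&0\\1&0&-1\\0&1&0\end{pmatrix},\qquad a>0,\qquad F=\{1,3\}.$$

The matrices $P(M_0)A_0^{\mathrm T}$ and $Q_0A_0^{\mathrm T}$ have the same skew-symmetric part. The $(1,3)$ entry of the former is $0$ and its $(3,1)$ entry is $-a^2$. Hence $\Delta=-a^2/2$.

By Lemma 6(a), for every $\tau>0$ and $\omega>0$ the method is unstable on positive definite $3\times3$ matrices of arbitrarily small norm. By Lemma 7(a), it fails on them if $\tau\ne1$ and $\omega\ne1$. For $0<\tau<2$ the inner SOR iteration itself converges on these matrices, since $T\to(1-\tau)I$ as $M\to0$.

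## 6 Conclusion

On monotone LCPs with $\|M\|\le L$ and $L\ge1$, the splittings $P=\theta A+cI$ are the only admissible rational inner solvers for which one relaxation parameter serves every solvable problem. Thus the FPI-SS method has a convergence property that is lost when a second sweep is added. For $\omega$ in the range of Theorem 1, on problems with $H\succeq\mu I$, the property returns only after about $\log(\omega/\sqrt\mu)/\log(1/\delta_L)$ sweeps. Of the two alternatives proposed in [4], one HSS sweep has this property and one SOR sweep does not.

The negative results concern classes of problems: the bad matrix depends on the parameters. We have not optimized the range (14) or the constants in Theorem 5. Nonstationary inner solvers, such as a fixed number of GMRES steps, are not covered by our analysis.
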